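# The dimension limit of proportional hazards with multiplicative components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of a multiplicative hazard can be estimated at a one-dimensional rate when the number $d$ of covariates is fixed. Simulations have suggested that estimation remains possible when $d$ is comparable to the sample size $n$. We determine how large $d$ can be, without sparsity and without a bound on the hazard ratios. For twice differentiable components and a known covariate distribution, uniformly consistent estimation is possible if and only if $d=o(n^{8/9})$. If the baseline hazard is also known, the condition is $d=o(n)$. We find the minimax rate, without logarithmic losses, for all $d\ge n^{4/5}$. It has three phase transitions and is attained by an explicit two-step estimator. Knowledge of the covariate distribution cannot be dispensed with: without it, no estimator is uniformly consistent once $d\ge n^{13/15+\varepsilon}$.

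## 1 Introduction

Structure is the usual remedy for the curse of dimensionality. In survival analysis the natural structure is multiplicative. The hazard at time $t$ of an individual with covariates $z$ is written as
$$
\alpha(t,z)=\alpha_0(t)\,\alpha_1(z_1)\cdots\alpha_d(z_d),\qquad \alpha_j=e^{\eta_j},\tag{1.1}
$$
with an unknown baseline $\alpha_0$ and unknown smooth functions $\eta_j$. Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) carried the smooth backfitting method of Mammen, Linton and Nielsen (1999) over to this model and proved the rate $n^{-2/5}$ for fixed $d$. They also reported good results with up to 99 active covariates and a few hundred observations. From this they suggested that estimation still works when $d$ is of the order of $n$.

We ask how many components can be estimated by any method. Every component may be of order one, as in those simulations, so that hazard ratios of size $e^{\sqrt d}$ are typical. For two derivatives and a known covariate distribution, the minimax error per component has the following order.

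| Dimension | Baseline unknown | Baseline known |
|---|---|---|
| $n^{4/5}\le d\le n^{9/11}$ | $(d/n)^2$ | $(d/n)^2$ |
| $n^{9/11}\le d\le n^{37/45}$ | $d^{15/2}n^{-13/2}$ | $(d/n)^2$ |
| $n^{37/45}\le d\le n^{8/9}$ | $d^{5}n^{-40/9}$ | $(d/n)^2$ |
| $n^{8/9}\le d\le n$ | $1$ | $(d/n)^2$ |

The one-dimensional rate $n^{-2/5}$ is thus still attainable at $d=n^{4/5}$, but uniform consistency ends at $n^{8/9}$. In the classical Cox model an unknown baseline costs at most a constant factor (Efron, 1977). Here it can make the difference between a polynomial rate and inconsistency. One unknown Weibull shape parameter is enough to cause this.

The reason is as follows. Only about $n/d$ coefficients of each component can be learned. The remainders are small, but their sum can have variance $d^5/n^4$, and it acts as an unobserved frailty. This frailty leaves the components estimable up to one common factor. The factor is determined only by comparison with the intrinsic randomness of a survival time, which must now be measured underneath a frailty of diverging variance. One can recognise that randomness by its skewness, or one can estimate the frailty variance and subtract it. These methods give the second and third rows of the table, and we show that nothing does better.

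Earlier work falls into four groups.

(i) For fixed $d$, multiplicative hazards were also studied by Huang (1999), Linton, Nielsen and van de Geer (2003) and Lin, He and Huang (2016).

(ii) For growing $d$, Bradic and Song (2015) assume sparsity. Ye, Zhang and Zhou (2022) and Massa and Coolen (2024) treat linear effects whose sum has bounded variance.

(iii) Additive regression with many non-sparse components was studied by Wahl (2014) and by Ferrere, Gamboa and Loubes (2026). For two derivatives, the minimax theory of the latter paper requires $d\log n=o(n^{4/5})$. In regression the scale of the response is observed, so the common factor causes no difficulty.

(iv) The attenuation of hazard ratios by omitted covariates and the identifiability of frailty models are classical (Gail, Wieand and Piantadosi, 1984; Elbers and Ridder, 1982). The closest technical precedents concern the noise variance in regression (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Shen, Gao, Witten and Han, 2020). These papers also show the value of knowing the design.

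To our knowledge, neither the dimension limit nor the rates in the table were known. We do not determine the rate when $d$ is of smaller order than $n^{4/5}$, or the exact limit when the covariate distribution is unknown. Time-dependent covariates and general unknown censoring are not treated.

Section 2 describes the model, Section 3 defines the estimator, and Section 4 states the results. Auxiliary results are collected in Appendix A. All proofs are in Appendix B.

## 2 The proportional hazard model with many components

We observe $n$ independent individuals with covariates $Z\in[0,1]^d$, where $d=d_n$. The survival time $T$ has hazard (1.1) and may be right censored at a time $T^c$. Fix an integer $s\ge2$ and constants $L>0$ and $0<c_*\le1$.

**A1** The baseline $\alpha_0$ is positive, and $\Lambda_0(t)=\int_0^t\alpha_0$ is finite and tends to infinity. Each $\eta_j$ lies in the Sobolev ball
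$$\mathcal F=\Big\{u:\ \int_0^1u=0,\ \int_0^1u^2+\int_0^1(u^{(s)})^2\le L^2\Big\}.$$

**A2** The density $f$ of $Z$ is known, and $c_*\le f\le1/c_*$.

**A3** Given $Z$, the time $T^c$ is independent of $T$, has a known law, and is infinite with probability at least $c_*$.

**A4** $d\ge c_*n^{2s/(2s+1)}$.

No smoothness is required of $\alpha_0$. The bounds in [A2] are uniform in $d$, as in Ferrere et al. (2026), and this restricts the dependence between covariates. The loss is
$$\mathcal L(\widehat\eta,\eta)=\Big\{\frac1d\sum_{j=1}^d\int_0^1(\widehat\eta_j-\eta_j)^2\Big\}^{1/2}.$$
Estimators may be randomised. We call $\rho_n$ the minimax rate if two conditions hold. Some estimator has $\mathcal L=O_P(\rho_n)$ uniformly over the unknown parameters. For some $c>0$ and all large $n$, every estimator has $\sup P(\mathcal L\ge c\rho_n)\ge c$.

Write $\eta(z)=\sum_j\eta_j(z_j)$, and let $\gamma_E$ be Euler's constant. Model (1.1) is equivalent to
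$$
Y:=-\log\Lambda_0(T)-\gamma_E=\eta(Z)+G,\tag{2.1}
$$
where $G$ is a centred standard Gumbel variable independent of $Z$. Put $\kappa_2=EG^2=\pi^2/6$ and $\kappa_3=EG^3=2\zeta(3)>0$. When $\alpha_0$ is unknown we know the ordering of the $Y_i$ but not their values.

### 2.1 Dependent covariates and right censoring

It suffices to treat uniform covariates without censoring. To see this, keep an uncensored observation $(t,z)$ with probability $c_*^2/\{f(z)P(T^c\ge t\mid Z=z)\}$ and discard all others. What remains is a sample of size about $c_*^2n$ from the uniform, uncensored model. Conversely, from that model we can keep each observation with probability $c_*f(z)$ and then censor it. Both operations change the sample size by a constant factor, which affects none of our rates.

From now on, except in Theorem 4 and its proof, $Z$ is uniform and there is no censoring. We put
$$V=\operatorname{Var}Y=\kappa_2+\sum_j\int\eta_j^2 .$$

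## 3 Estimation

The first step estimates $\eta$ up to a factor, and the second step estimates that factor. Let $N=\lfloor n/18\rfloor$. Split the data into six parts $\mathcal D_1,\mathcal D_2,\mathcal D_3,\mathcal B_1,\mathcal B_2,\mathcal B_3$ of size $N$ and a reserve of size $12N$.

For $m$ a power of two, let $\mathcal P_m$ consist of the functions on $[0,1]$ that have integral zero and are polynomials of degree less than $s$ on each of $m$ equal intervals. Let $P_m$ be the $L_2$ projection onto $\mathcal P_m$, with kernel $D_m$. On additive functions it acts componentwise.

### 3.1 First step: The shape of the components

Replace a survival time $T$ outside $\mathcal D_1$ by its normal score
$$
W=\Phi^{-1}\Big(\frac{1+\#\{i\in\mathcal D_1:T_i>T\}}{N+2}\Big).\tag{3.1}
$$
We fit an additive function $\widetilde S=\sum_j\widetilde S_j$ to $W$, starting from zero. Put $p_m=d\sup_xD_m(x,x)$, which is of order $dm$. At each level $m=1,2,4,\dots$ take $\lceil(2s+1)p_m\rceil$ unused observations from $\mathcal D_2$. For each of them in turn, update all components simultaneously by
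$$
\widetilde S_j\leftarrow\widetilde S_j+p_m^{-1}\{W-\widetilde S(Z)\}D_m(Z_j,\cdot).\tag{3.2}
$$
Stop after the last level $\bar m$ that can be completed. If there is such a level, then $\bar m\asymp n/d$. If there is none, set $\widetilde S=\widehat\eta=0$.

Let $\widehat\nu^2$ be the average of $\{W-\widetilde S(Z)\}^2$ over $\mathcal D_3$. If $\widehat\nu>c_0$, set $\widehat\eta=0$. Otherwise let $S_j$ be the $L_2$ projection of $\widetilde S_j$ onto $\{u\in\mathcal P_{\bar m}:\|u\|_\infty\le C_0\widehat\nu\}$, and put $S=\sum_jS_j$. The small constant $c_0$ and the large constant $C_0$ depend only on $s$ and $L$.

### 3.2 Second step: The size of the components

Let $\ell=\lceil\log^2n\rceil$. Cut the time axis at every $\ell$th ordered survival time of $\mathcal D_1$, and merge the last two slices. For each individual $i$ in $\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$, take the next two unused members of the reserve who failed in the same slice. Call their covariates $Z_i'$ and $Z_i''$. Let $\xi_i$ and $\xi_i^*$ be
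$$S(Z_i')-S(Z_i)\quad\text{and}\quad S(Z_i'')-S(Z_i),$$
each clipped to the interval $[-\widehat\nu\log^2n,\widehat\nu\log^2n]$. With $\widehat r_{ja}=N^{-1}\sum_{i\in\mathcal B_a}\xi_iD_M(Z_{ij},\cdot)$, define
$$
Q_2=\frac1{2N}\sum_{i\in\mathcal B_1}\xi_i^2-\sum_j\int\widehat r_{j1}\widehat r_{j2},\qquad
Q_3=\frac1N\sum_{i\in\mathcal B_1}\xi_i^2\xi_i^*-\sum_j\int\widehat r_{j1}\widehat r_{j2}\widehat r_{j3}.\tag{3.3}
$$
Here $M$ is a power of two, of order $\bar m\,n^{1/(4s+1)}$ in $Q_2$ and of order $n^{1/3}$ in $Q_3$. Put
$$
\tau^2=d\,(d/n)^{2s},\qquad e_2=\tau^2n^{-2s/(4s+1)},\qquad e_3=\tau^3n^{-1/2}.\tag{3.4}
$$
Take $k=3$ if $e_3<e_2$ and $\widehat\nu\le n^{-1/(4s+1)}$, and $k=2$ otherwise. The estimator is
$$
\widehat\eta_j=(\kappa_k/Q_k)^{1/k}S_j.\tag{3.5}
$$
If $Q_k\le0$ or the reserve runs out, set $\widehat\eta=0$. Finally, project each $\widehat\eta_j$ onto the closed convex set $\mathcal F$. This cannot increase the loss.

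### 3.3 Interpretation as a frailty correction

Suppose that $S=\lambda(\eta-r)$, where $\lambda$ is the unknown factor and $r$ is the part of $\eta$ missed by the first step. Two individuals who fail at almost the same time have almost the same $Y$. The difference of their values of $S$ is therefore close to $\lambda$ times a difference of two values of $R=r(Z)+G$. The baseline has dropped out.

The first term of $Q_k$ estimates $\lambda^kER^k$, and the second estimates the frailty contribution $\lambda^k\sum_j\int r_j^k$. Their difference estimates $\lambda^k\kappa_k$. This works although $r$ itself is too complex to be estimated.

Several ingredients are borrowed. Normal scores and estimation up to scale go back to Doksum (1987) and Li and Duan (1989). Iteration (3.2) is a sieve stochastic gradient method, as in Zhang and Simon (2022). Thin slices of the response are used by Li (1991) and Hsing and Carroll (1992). The corrections in (3.3) follow the estimators of quadratic and cubic functionals of Bickel and Ritov (1988) and Kerkyacharian and Picard (1996).

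## 4 Asymptotic properties

**Theorem 1.** *Under [A1]–[A4] the minimax rate is*
$$\rho_n=\min\big\{1,\ (d/n)^s+\min(e_2,e_3)\big\}.$$
*It is attained by the estimator of Section 3. The lower bound holds already for Weibull baselines.*

The next result shows that the term $\min(e_2,e_3)$ is due entirely to the common factor.

**Theorem 2.** *Assume [A1]–[A4]. If $\alpha_0$ is known, the minimax rate is $\min\{1,(d/n)^s\}$. If $\alpha_0$ is unknown, the first step still satisfies $\mathcal L(\sqrt V\widetilde S,\eta)=O_P\{(d/n)^s\}$ uniformly.*

**Corollary 3.** *Assume [A1]–[A3] and $d\to\infty$. A uniformly consistent estimator exists if and only if*
$$d=o\big(n^{4s/(4s+1)}\big).$$
*If $\alpha_0$ is known, one exists if and only if $d=o(n)$.*

The covariates are ancillary, so one might expect that knowledge of $f$ is only a convenience. This is false.

**Theorem 4.** *Assume [A1] and no censoring, and suppose that $f$ is only known to satisfy $1/2\le f\le2$. Let $d\ge n^{(6s+1)/(6s+3)+\varepsilon}$ for some $\varepsilon>0$. Then the minimax rate is $1$, already for Weibull baselines.*

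For $s=2$ and $n^{13/15+\varepsilon}\le d=o(n^{8/9})$, an estimator that uses $f$ is consistent uniformly over all these designs. No estimator that ignores $f$ has this property, and this includes smooth backfitting and partial likelihood. The phenomenon is of the kind described by Robins and Ritov (1997).

These are worst-case statements. They do not contradict the simulations of Hiabu et al. (2021), which use fixed analytic components.

A remark on the proofs is in order. By Theorem 2, the worst-case total error $\sqrt d\,\mathcal L$ does not tend to zero under [A4]. We therefore cannot linearise around the true hazard. The main tool in its place is Proposition 7: the first two moments of an additive variable that is uncorrelated with $Y$ hardly depend on $Y$.

# Appendix

## A Auxiliary results

We fix an arbitrary sequence of parameters, which gives uniformity, and take $n$ large. Constants $c,C$ may change between occurrences. They depend only on $s,L,c_*$ and on fixed quantities in the statement at hand, such as a moment order $q$. We identify an additive function $u$ with the variable $u(Z)$, and write $\|\cdot\|_q$ for $L_q$ norms, with $\|\cdot\|=\|\cdot\|_2$. Note that $1\le V\le Cd$, and that $\tau\ge c$ under [A4].

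The kernels satisfy $|D_m|\le Cm$ and $\sup_x\int|D_m(x,y)|\,dy\le C$. Hence $P_m$ is bounded on every $L_q$, and $\|P_mu\|_\infty\le C\sqrt m\|u\|$. For $u\in\mathcal F$, Sobolev embedding and Taylor's formula give
$$
\|u\|_\infty+\|u'\|_\infty\le C,\qquad\|u-P_mu\|\le Cm^{-s},\qquad\|u-P_mu\|_\infty\le Cm^{1/2-s}.\tag{A.1}
$$
For $q\ge2$, independent centred $X_j$, and any variable $X$,
$$
\Big\|\sum_jX_j\Big\|_q\le C\Big(\sum_j\|X_j\|^2\Big)^{1/2}+C\Big(\sum_j\|X_j\|_q^q\Big)^{1/q},\tag{A.2}
$$
$$
\sum_j\big\|P_mE[X\mid Z_j]\big\|_q^q\le C\|X\|_q^q.\tag{A.3}
$$
The first bound is Rosenthal's inequality. It implies $\|Y\|_q\le C\sqrt V$. The second follows by Riesz–Thorin interpolation between Bessel's inequality for $q=2$ and the bound on $P_m$ for $q=\infty$.

The first three propositions serve the upper bounds.

**Proposition 5.** *Let $F$ be the distribution function of $Y$, let $W^0=\Phi^{-1}(F(Y))$, and let $W$ be given by (3.1). Then*

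*(a) $\|\sqrt VW^0-Y\|_4\le C$;*

*(b) $E(W-W^0)^2\le Cn^{-1}\log n$;*

*(c) $\sqrt V\|W^0-u(Z)\|\ge c$ for every function $u$.*

**Proposition 6.** *Run (3.2) with any fixed square integrable function $W$ of an observation. Then for every $\lambda>0$,*
$$E\|\widetilde S-\lambda\eta\|^2\le C\big(\|W-\lambda\eta\|^2+\lambda^2\tau^2\big).$$

**Proposition 7.** *Let $R=aG+\sum_jr_j(Z_j)$ with $a\in\mathbb R$ and bounded centred $r_j$. If $E[RY]=0$, then*
$$\big\|E[R^k\mid Y]-ER^k\big\|_4\le C\|R\|_{16}^k\,V^{-1/2},\qquad k=1,2.$$

For the lower bounds, fix a smooth function $\psi$ supported in $(0,1)$, antisymmetric about $1/2$, with $\int\psi^2=1$. Choose disjoint sets $J_1,J_2,J_3$ of $d'=\lfloor d/3\rfloor$ coordinates each. A *random function of resolution $m$ on $J$* is
$$
U(z)=\frac1{\sqrt{d'}}\sum_{j\in J}\sum_{l=0}^{m-1}\theta_{jl}\,\psi(mz_j-l),
$$
with independent standard normal $\theta_{jl}$. Write $(U(Z_i))_{i\le n}=X\theta$ and $K=XX^\top$. We use this construction only for $d\le n$ and $n^c\le m\le n^{1/2}$. Then, with probability tending to one,
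$$
\max_j\sum_l\theta_{jl}^2\le2m.\tag{A.4}
$$
On this event the components of $aU$ lie in $\mathcal F$ whenever $a^2\le c\,dm^{-2s}$.

**Proposition 8.** *The Frobenius norm satisfies $E\|K-I\|_F^2\le Cn^2/(dm)$. If $dm\ge n$, the operator norm satisfies $E\|K-I\|_{\rm op}\le C\sqrt{n/(dm)}$.*

**Proposition 9.** *Let $\mathbf G$ consist of $n$ independent copies of $G$. Let $0<\epsilon\le1$ and $\gamma=\{(1+\epsilon)^2-1\}\kappa_2$. Let $\Sigma_0,\Sigma_1$ be covariance matrices with $\Sigma_1\succeq a^2I$, where $a>0$. Then the total variation distance between $N(0,\Sigma_0)+\mathbf G$ and $N(0,\Sigma_1)+(1+\epsilon)\mathbf G$, with independent summands, is at most*
$$C\big(a^{-2}\|\Sigma_0-\Sigma_1-\gamma I\|_F+a^{-3}\epsilon\sqrt n\big).$$

## B Proofs

### B.1 Proof of Proposition 5

(a) We use the following theorem of Bobkov (2018). If $X_j$ are independent and centred with $\sum EX_j^2=1$, then the Wasserstein distance of order $q\ge1$ between $\sum X_j$ and $N(0,1)$ is at most $C_q(\sum E|X_j|^{q+2})^{1/q}$. On the line this distance is attained by the monotone coupling. Apply the theorem with $q=4$ to $Y/\sqrt V$, for which $\sum E|X_j|^6\le CV^{-2}$.

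(b) The numerator in (3.1) is the rank of $Y$ among $N+1$ values, and it is uniform. Given that it equals $i$, the odds $F(Y)/\{1-F(Y)\}$ are distributed as $\Gamma_i/\Gamma'_{N+2-i}$, a ratio of independent gamma variables with the indicated shapes. Now $\Phi^{-1}(x)$ is a Lipschitz function of $\log\{x/(1-x)\}$, and $E\log^2(\Gamma_i/i)\le C/i$. Averaging over $i$ proves (b).

(c) Let $h$ denote differential entropy. Mutual information is invariant under monotone maps, so $h(W^0)-h(W^0\mid Z)=h(Y)-h(G)$. The normal law maximises entropy for a given second moment. Using this for $W^0-u(Z)$ and for $Y$, we obtain
$$\tfrac12\log\big(2\pi e\|W^0-u(Z)\|^2\big)\ge h(W^0\mid Z)\ge h(G)-\tfrac12\log V.\qquad\square$$

### B.2 Proof of Proposition 6

At level $m$ put $u=\widetilde S-\lambda P_m\eta$ and $\epsilon=W-\lambda P_m\eta(Z)$. By the reproducing property of $D_m$ and the definition of $p_m$, one update changes $\|u\|^2$ into at most
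$$\|u\|^2+p_m^{-1}\big[2\{\epsilon-u(Z)\}u(Z)+\{\epsilon-u(Z)\}^2\big]=\|u\|^2+p_m^{-1}\{\epsilon^2-u(Z)^2\}.$$
The conditional mean of this is $(1-p_m^{-1})\|u\|^2+p_m^{-1}\|\epsilon\|^2$. Let $a_m$ be $E\|\widetilde S-\lambda\eta\|^2$ at the end of level $m$, with initial value $a_{1/2}\le C\lambda^2d$. By (A.1),
$$a_m\le2^{-2s-1}a_{m/2}+2\|W-\lambda\eta\|^2+C\lambda^2dm^{-2s}.$$
Induction gives $a_m\le C(\|W-\lambda\eta\|^2+\lambda^2dm^{-2s})$, and we take $m=\bar m$. If no level can be completed, then $d\ge cn$ and $a_{1/2}\le C\lambda^2\tau^2$. $\square$

### B.3 Proof of Proposition 7

Normalise $\|R\|_{16}=1$ and put $\Psi=R^k-ER^k$. The claim is trivial for bounded $V$, so let $V$ be large. Write $Y=\sum_{j=0}^dY_j$ and $R=\sum_{j=0}^dR_j$, where the index $0$ refers to $G$. Put $v_j=EY_j^2\le C$ and $w_j=ER_j^2$. Then $\sum w_j\le1$ and $\sum\sqrt{v_jw_j}\le\sqrt V$.

*Tilting.* For complex $z$ let $E_zX=E[Xe^{zY}]/Ee^{zY}$. Fix a small constant $z_0$. For $|z|\le2z_0$, Taylor expansion gives $Ee^{zY_j}=1+O(|z|^2)$ and
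$$E_zR_j=zE[R_jY_j]+O\big(|z|^2\sqrt{v_jw_j}\big),\qquad E_zR_j^2-(E_zR_j)^2=w_j+O(|z|w_j).$$
Sum over $j$. Since $E[RY]=0$, we get $|E_zR|\le C|z|^2\sqrt V$. Since $E_z$ factorises over $j$, we also get $|E_zR^2-ER^2|\le|E_zR|^2+C|z|$. For both values of $k$ it follows that
$$
|E_z\Psi|\le CV^{-1/2}(1+|z|^4V^2).\tag{B.1}
$$

For real $|t|\le z_0$, $E_t$ is the expectation under a probability measure. Under it the $Y_j$ are independent, with variances of order $v_j$ and third absolute central moments at most $Cv_j$. In particular $t\mapsto E_tY$ has derivative of order $V$. Every $y$ with $|y|\le cV$ therefore equals $E_tY$ for some $|t|\le C|y|/V\le z_0$.

Fix such $y$ and $t$, and put $\phi(u)=E_te^{iu(Y-y)}$. Tilting does not change conditional laws given $Y$. Fourier inversion, justified by the bounds below, gives
$$
E[\Psi\mid Y=y]=\frac{\int E_t[\Psi e^{iu(Y-y)}]\,du}{\int\phi(u)\,du}.\tag{B.2}
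$$

*Frequencies $|u|>z_0$.* For $j\ge1$ the tilted density of $Z_j$ is bounded below, so
$$1-|E_te^{iuY_j}|^2\ge c\iint\big[1-\cos u\{\eta_j(x)-\eta_j(x')\}\big]\,dx\,dx'\ge cv_j/u^2.$$
To check the last step, suppose first that the argument of the cosine stays in $[-\pi,\pi]$. Then the integral is at least $cu^2v_j$. Otherwise the argument equals $\pi$ somewhere. Since $\eta_j$ is Lipschitz, the cosine is then negative on a set of area at least $c/u^2$.

Now expand $E_t[R^ke^{iuY}]$ as a sum of products over $j$. For $j\ge1$, a factor containing $R_j$ once is at most $C|u|\sqrt{v_jw_j}$ in modulus, because $ER_j=0$. A factor containing $R_j^2$ is at most $Cw_j$. The factor with $j=0$ is always $O(|u|^{-10})$, because the tilted Gumbel density is a Schwartz function, uniformly in $t$. The remaining factors have product at most $Ce^{-cV/u^2}$. Hence
$$|\phi(u)|+|E_t[\Psi e^{iuY}]|\le CV|u|^{-8}e^{-cV/u^2}\le CV^{-2}u^{-2}.$$
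These frequencies contribute $O(V^{-2})$ to both integrals in (B.2).

*Frequencies $|u|\le z_0$.* The moment bounds give $|\phi(u)|\le e^{-cVu^2}$. By Lyapunov's central limit theorem and dominated convergence, the denominator in (B.2) is at least $cV^{-1/2}$. The integrand in the numerator equals $\phi(u)E_{t+iu}\Psi$. By (B.1) the numerator is therefore at most $CV^{-1}(1+t^4V^2)$ in modulus. Thus
$$|E[\Psi\mid Y=y]|\le CV^{-1/2}(1+y^4/V^2)\qquad\text{for }|y|\le cV.$$
Since $\|Y\|_{16}\le C\sqrt V$, this range contributes $O(V^{-1/2})$ to the $L_4$ norm. The remaining range contributes at most $\|\Psi\|_8P(|Y|>cV)^{1/8}\le C/V$. $\square$

### B.4 Proof of Proposition 8

Each entry of $K-I$ is an average of $d'$ independent centred variables. Their variance is $1/m$ off the diagonal and is bounded on the diagonal. This proves the first claim.

For the second we use Corollary 3.3 of Cai, Han and Zhang (2022). If a matrix $X$ with $n$ rows has independent symmetric entries $\pm\sigma_{il}$, then
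$$E\|XX^\top-EXX^\top\|_{\rm op}\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log n}+\sigma_*^2\log n\big).$$
Here $\sigma_C^2$, $\sigma_R^2$ and $\sigma_*^2$ are the largest column sum, row sum and entry of $(\sigma_{il}^2)$.

By the antisymmetry of $\psi$, this applies conditionally on the absolute values of the entries of our $X$. We have $\sigma_R^2\le C$ and $\sigma_*^2\le C/d$. The largest number of observations in any of the $d'm$ intervals has mean $O(n/m)$, so $E\sigma_C^2\le Cn/(dm)$. The conditional mean of $K$ is its diagonal, and $E\max_i|K_{ii}-1|\le C\sqrt{(\log n)/d}$ by Hoeffding's inequality. Since $\log n\le n/m$, the claim follows. $\square$

### B.5 Proof of Proposition 9

Put $\Sigma=\Sigma_1+\gamma I$ and $B=\Sigma^{-1/2}(\Sigma_0-\Sigma)\Sigma^{-1/2}$. If $\|B\|_F\le1/2$, the Kullback–Leibler divergence of $N(0,\Sigma_0)$ from $N(0,\Sigma)$ is at most $\|B\|_F^2$. By Pinsker's inequality, replacing $\Sigma_0$ by $\Sigma$ costs at most the first term of the bound. This is trivially true also when $\|B\|_F>1/2$.

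Next remove the common summand $N(0,\Sigma_1-a^2I)$, which can only increase the distance. It remains to compare the $n$-fold products of $f_1$ and $f_{1+\epsilon}$, where
$$f_t(y)=\int g(x)\varphi_t(y-tx)\,dx.$$
Here $g$ is the density of $G$, and $\varphi_t$ is the centred normal density with variance $a^2+\{(1+\epsilon)^2-t^2\}\kappa_2\ge a^2$.

Let $q$ solve $q''=xg+\kappa_2g'$, with $q$ and $q'$ vanishing at $-\infty$. Since $\int q''=\int xq''=0$, they also vanish at $+\infty$. Log-concavity gives $g(x\pm v)\le Ce^{-cv}g(x)$ for $v\ge0$ and $\pm x\ge0$. Integrating from the nearer tail, we find $|q'|+|q|\le C(1+|x|)g$. Therefore $\int q^2/g<\infty$.

Differentiation and integration by parts give
$$\partial_tf_t(y)=-\int(xg+\kappa_2g')\,\varphi_t'(y-tx)\,dx=-t^2\int q(x)\,\varphi_t'''(y-tx)\,dx.$$
By the Cauchy–Schwarz inequality, the Fisher information $I_t$ of $f_t$ satisfies
$$I_t\le t^4\int\frac{q^2}{g}\int\frac{(\varphi_t''')^2}{\varphi_t}\le Ca^{-6}.$$
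The distance between the two products is at most $\int_1^{1+\epsilon}\sqrt{nI_t}\,dt$. $\square$

### B.6 Proof of Theorem 2

For known $\alpha_0$, apply Proposition 6 with $W=Y$ and $\lambda=1$. The total error is $O_P(\tau)$, and $\tau/\sqrt d=(d/n)^s$. For $d\ge n$ use the zero estimator.

For unknown $\alpha_0$, apply Proposition 6 conditionally on $\mathcal D_1$, with $\lambda=V^{-1/2}$. Proposition 5(a,b) and [A4] give
$$
E\|\sqrt V\widetilde S-\eta\|^2\le C(1+dn^{-1}\log n+\tau^2)\le C\tau^2.\tag{B.3}
$$

For the lower bound let $m=2\lceil n/d\rceil$ and $p=dm\ge2n$. Take $\eta_j(x)=cm^{-s}\sum_l\theta_{jl}\psi(mx-l)\in\mathcal F$, with $\theta$ uniform on $[-1,1]^p$. By orthogonal projection, any estimator yields a vector $\widehat\theta$ with $\mathcal L\ge cm^{-s}|\widehat\theta-\theta|/\sqrt p$.

Condition on all $Z_i$ and $G_i$ and on any randomisation. Then $\widehat\theta$ depends on $\theta$ only through its projection onto a subspace of dimension $p/2$. That projection has length at most $\sqrt p$. By Fubini's theorem, the part of the cube where $|\widehat\theta-\theta|\le\delta\sqrt p$ has volume at most the product of the volumes of two balls in $\mathbb R^{p/2}$, with radii $\sqrt p$ and $\delta\sqrt p$. This product is at most $(4\pi e\delta)^{p/2}$. The event therefore has probability at most $(\pi e\delta)^{p/2}$, which tends to zero for $\delta=1/10$. $\square$

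### B.7 Proof of Theorem 1: the upper bound

From (3.4),
$$
e_2=\big(d/n^{4s/(4s+1)}\big)^{2s+1},\qquad e_3<e_2\iff\tau^2<n^{1/(4s+1)}.\tag{B.4}
$$
In particular $e_3<e_2$ implies $e_2\le n^{(1-2s)/(4s+1)}$. Hence $\rho_n\to0$ if and only if $e_2\to0$. The loss never exceeds $2L$, so by passing to subsequences we may assume $d=o(n^{4s/(4s+1)})$. We must show that
$$
\|\widehat\eta-\eta\|=O_P\big\{\tau+\sqrt d\min(e_2,e_3)\big\}.\tag{B.5}
$$

**Step 1: the first-step estimator.** Put $u=\sqrt V\widetilde S-\eta$ and $\omega=1+\|u\|$. By (B.3), $\omega=O_P(\tau)$. We first show that, with probability tending to one,
$$
c\,\omega\le\sqrt V\,\widehat\nu\le C\omega.\tag{B.6}
$$
Condition on $\mathcal D_1,\mathcal D_2$ and let $X=\sqrt V(W^0-\widetilde S)=(\sqrt VW^0-\eta)-u$. Proposition 5(a,c) gives $\max(c,\omega-C)\le\|X\|\le C\omega$, so $\|X\|\asymp\omega$. Also $\|u_j\|_\infty\le\|P_{\bar m}u_j\|_\infty+C\le C\sqrt{\bar m}\,\omega$, so $EX^4\le C\bar m\omega^4$ by (A.2).

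Since $\bar m=o(n)$, Chebyshev's inequality shows that the root mean square of $X$ over $\mathcal D_3$ is $\|X\|\{1+o_P(1)\}$. By Proposition 5(b), replacing $W^0$ by $W$ changes it by $o_P(1)$. This proves (B.6), and we work on that event.

If $\widehat\nu>c_0$, the error is $\|\eta\|\le\sqrt V\le C\omega/c_0$, as required. Suppose now that $\widehat\nu\le c_0$. By choosing $c_0$ we can make $\omega/\sqrt V$ smaller than any given constant, and we make it at most $1/4$. The constants below do not depend on $c_0$.

For large $C_0$, the set onto which $\widetilde S_j$ is projected contains $P_{\bar m}\eta_j/\sqrt V$. Hence $\|\sqrt VS-\eta\|\le\|u\|$ and $\|\sqrt VS-Y\|\le2\omega$. Condition from now on on $\mathcal D_1,\mathcal D_2,\mathcal D_3$, and define
$$\lambda=E[SY]/V,\qquad r=\eta-S/\lambda,\qquad R=Y-S/\lambda=r(Z)+G.$$
Then $|\lambda\sqrt V-1|\le1/2$ and $E[RY]=0$. Since $\lambda Y$ is the projection of $S$ onto the span of $Y$, we have $\|R\|\le\|S-Y/\sqrt V\|/\lambda\le4\omega$. By (B.6), $\|r_j\|_\infty\le C\omega$. Bernstein's inequality gives
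$$
P(|R|>v\omega)\le Ce^{-cv}\quad(v>0),\qquad\|R\|_q\le C\omega.\tag{B.7}
$$

**Step 2: the slices.** The slice probabilities are sums of between $\ell$ and $2\ell$ uniform spacings. With probability tending to one they all lie in $[\ell/(2N),4\ell/N]$, and we assume this. By Chernoff's bound, with probability tending to one every slice of probability $p$ contains at most $4Np$ members of $\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$ and at least $8Np$ members of the reserve.

We may therefore analyse the estimator as if the reserve were infinite. The triples formed in Section 3.2 are then independent and identically distributed. Each member of a triple has the law of one observation, and the three are conditionally independent and identically distributed given their slice. Primes refer to the second and third members.

Clip $Y$ and $Y'$ at $\pm A$, where $A=C\sqrt V\log n$. By Bernstein's inequality this changes $E|Y-Y'|$ by $O(1/n)$. On the $Y$ scale the slices divide $[-A,A]$ into intervals of total length $2A$. Consequently
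$$
E|Y-Y'|\le8A\ell/N+O(1/n)\le n^{-1/2-c},\tag{B.8}
$$
where we used $V\le Cn^{4s/(4s+1)}$.

Put $x=\xi/\lambda$, $x^*=\xi^*/\lambda$ and $\Delta=x-(R-R')$. The variable $x$ is $R-R'+Y'-Y$ clipped at a level $b\asymp\omega\log^2n$. If $|R-R'|\le b$, then $|\Delta|\le\min(|Y-Y'|,2b)$. Otherwise $|\Delta|\le2|R-R'|$.

By (B.7) and (B.8), there is $\delta>0$ such that $E|\Delta|^q\le C\omega^qn^{-(1+\delta)/2}$ for each fixed $q\ge1$. In particular,
$$
\|x\|_q\le C\omega,\qquad\|\Delta\|_{1+\delta}\le C\omega n^{-1/2}.\tag{B.9}
$$
The same bounds hold for $x^*$ and $x^*-(R-R'')$.

Let $\mu$ be the conditional mean of $R$ given the slice, and put $\epsilon_n=V^{-1}+n^{-1/2}$. The slice is a function of $Y$, and $E\mu=0$. Proposition 7 gives
$$
\|\mu\|_4\le C\omega V^{-1/2},\qquad|E[R^2\mu]|\le\big\|E[R^2\mid Y]-ER^2\big\|\,\|\mu\|\le C\omega^3/V.\tag{B.10}
$$
We also claim that, for every bounded centred additive function $h$,
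$$
|E[h(Z)R']|\le C\omega\|h\|_{16}\,\epsilon_n.\tag{B.11}
$$
Write $h=aY+h^\perp$ with $E[h^\perp Y]=0$. Then $|a|\le\|h\|/\sqrt V$ and $\|h^\perp\|_{16}\le C\|h\|_{16}$. Proposition 7, applied to $h^\perp$, gives $|E[h^\perp R']|=|E[h^\perp\mu]|\le C\omega\|h\|_{16}/V$.

Since $E[Y'R']=0$, we have $E[YR']=E[(Y-Y')R']$. Splitting at $|R'|=\omega\log^2n$ and using (B.7) and (B.8) bounds this by $C\omega n^{-1/2}$ in modulus. This proves (B.11).

**Step 3: the mean of $Q_k/\lambda^k$.** By (B.9), Hölder's inequality and conditional independence,
$$\tfrac12Ex^2=ER^2-E\mu^2+O(\omega^2n^{-1/2}),$$
$$E[x^2x^*]=E(R-\mu)^3+O(\omega^3n^{-1/2})=ER^3-3E[R^2\mu]+2E\mu^3+O(\omega^3n^{-1/2}).$$
For $k=2,3$, independence gives $ER^k=\kappa_k+\sum_j\int r_j^k$. By (B.10), the first term of $Q_k/\lambda^k$ therefore has mean
$$\kappa_k+\sum_j\int r_j^k+O(\omega^k\epsilon_n).$$

The term that is subtracted has mean $\sum_j\int\bar r_j^k$, where $\bar r_j=P_ME[x\mid Z_j]$. Put
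$$\tilde r_j=P_Mr_j=P_ME[R\mid Z_j],\qquad h=\sum_jP_M\Big(\sum_{a=0}^{k-1}\bar r_j^{\,a}\,\tilde r_j^{\,k-1-a}\Big).$$
By (A.3), for every fixed $q\ge2$,
$$
\sum_j\big(\|\bar r_j\|_q^q+\|\tilde r_j\|_q^q\big)\le C\omega^q.\tag{B.12}
$$
Hence $\|h\|_q\le C\omega^{k-1}$ by (A.2). Now (B.9) and (B.11) give
$$\sum_j\int(\bar r_j^k-\tilde r_j^k)=E[(x-R)h]=E[(\Delta-R')h]=O(\omega^k\epsilon_n).$$

Since $\bar m\le Cn^{1/5}$, both choices of $M$ satisfy $\bar m\le M\le Cn^{1/3}$. Thus $S_j\in\mathcal P_M$ and $r_j-\tilde r_j=\eta_j-P_M\eta_j$. By (A.1), $|\sum_j\int(r_j^k-\tilde r_j^k)|$ is at most $CdM^{-2s}\le Ce_2$ for $k=2$. For $k=3$ it is at most $C\omega^2M^{1/2-s}\le C\omega^2n^{-1/2}$.

**Step 4: the variance of $Q_k/\lambda^k$.** The first term has variance $O(\omega^{2k}/n)$ by (B.9). The second term is a $k$-sample U-statistic. The conditional mean of its kernel given $l$ of its arguments is
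$$x_1\cdots x_l\sum_jt_{lj},\qquad t_{lj}=\int\bar r_j(z)^{k-l}\prod_{a=1}^lD_M(Z_{aj},z)\,dz.$$
By Hoeffding's decomposition and the Cauchy–Schwarz inequality, its variance is at most
$$C\sum_{l=1}^kn^{-l}\omega^{2l}\Big\|\sum_jt_{lj}\Big\|_4^2.$$
For fixed $l$ the $t_{lj}$ are independent and centred, so (A.2) applies. There are three cases.

- If $l=1$, then $t_{1j}=P_M(\bar r_j^{\,k-1})(Z_{1j})$. By (B.12), $\|\sum_jt_{1j}\|_4^2\le C\omega^{2k-2}$.
- If $l=k$, the kernel bounds give $E|t_{kj}|\le C$ and $|t_{kj}|\le CM^{k-1}$. Since $M^{k-1}\le d$, we obtain $\|\sum_jt_{kj}\|_4^2\le CdM^{k-1}$.
- If $l=2$ and $k=3$, the kernel bounds give $\|t_{2j}\|_q\le CM\|\bar r_j\|_q$. Hence $\|\sum_jt_{2j}\|_4^2\le CM^2\omega^2$.

The variance is thus $O(\omega^4n^{-4s/(4s+1)})$ for $k=2$ and $O(\omega^6/n)$ for $k=3$.

**Step 5: conclusion.** Steps 3 and 4 and $\omega=O_P(\tau)$ show that
$$\frac{Q_k}{\kappa_k\lambda^k}=1+O(\omega^k/V)+O_P(e_k).$$
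For the chosen $k$ we have $e_k\le e_2\to0$. If $k=2$, the term $O(\omega^2/V)$ is at most $1/4$ in modulus when $c_0$ is small. If $k=3$, then (B.4) and (B.6) give $\omega^2/\sqrt V\le C\omega\widehat\nu=o_P(1)$.

In either case, with probability tending to one, the ratio lies in $[1/2,2]$ and $\omega^k/V\le\omega/\sqrt V$. Since $\|S/\lambda\|\le2\sqrt V$,
$$\|\widehat\eta-\eta\|\le\|r\|+2\sqrt V\,\big|(\kappa_k\lambda^k/Q_k)^{1/k}-1\big|=O_P(\tau+\sqrt Ve_k).$$
This proves (B.5) when $e_k=\min(e_2,e_3)$. In the remaining case $k=2$, $e_3<e_2$ and $\widehat\nu>n^{-1/(4s+1)}$. Then (B.4) and (B.6) give $\sqrt Ve_2\le C\omega n^{(2-2s)/(4s+1)}\le C\omega$, and (B.5) holds again. $\square$

### B.8 Proof of Theorem 1: the lower bound

Theorem 2, applied with a Weibull baseline, supplies the term $(d/n)^s$. We may assume $d\le n^{4s/(4s+1)}$. Otherwise increase $n$ to the first value for which this holds. That only helps the estimator, and $\rho_n$ is still of order one.

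Let $U$ be a random function on $J_2$ of resolution $m=\lceil An/d\rceil$. By Proposition 8 we can fix $A$ so that $K\succeq I/2$ with probability at least $0.9$. For a small constant $c_1$ put
$$a^2=c\tau^2,\qquad\epsilon=c_1\min(e_2,e_3),\qquad\gamma=\{(1+\epsilon)^2-1\}\kappa_2.$$
Let $U'$ be an independent random function on $J_3$ of resolution $M=\lfloor c(d/\epsilon)^{1/(2s)}\rfloor$, with matrix $K'$. Both resolutions lie between $n^c$ and $n^{1/2}$, because $cn^{-1/2}\le\min(e_2,e_3)\le1$.

Fix a nonzero $u\in\mathcal F$ and put $\eta^*(z)=\sum_{j\in J_1}u(z_j)$. Consider the two mixtures
$$H_0:\ -\log T=\eta^*+aU+\sqrt\gamma\,U'+G,\qquad H_1:\ -\log T=\eta^*+aU+(1+\epsilon)G.$$
Given the coefficients, both have the form (2.1), the second after division by $1+\epsilon$. The baselines are Weibull, with shapes $1$ and $1/(1+\epsilon)$. By (A.4), all components lie in $\mathcal F$ with probability tending to one.

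Given the covariates, apply Proposition 9 with $\Sigma_1=a^2K$ and $\Sigma_0=a^2K+\gamma K'$. By Proposition 8, the total variation distance between the two mixtures is at most
$$0.1+\frac{C\epsilon n}{\tau^2\sqrt{dM}}+\frac{C\epsilon\sqrt n}{\tau^3}\le0.1+C(\epsilon/e_2)^{(4s+1)/(4s)}+C\epsilon/e_3.$$
Here we used $d^{(2s+1)/(2s)}=n\tau^{1/s}$. The distance is below $1/2$ for small $c_1$.

On $J_1$ the components equal $u$ under $H_0$ and $u/(1+\epsilon)$ under $H_1$. An estimator with $\mathcal L<c\epsilon$ therefore identifies the hypothesis. Under one of the hypotheses it must fail to do so with probability at least $1/4$. $\square$

### B.9 Proof of Corollary 3

Let $d_0=\lceil n^{2s/(2s+1)}\rceil$. For $d\ge d_0$, the claims follow from Theorems 1 and 2 and (B.4). For $d<d_0$, add independent uniform covariates without effect until the dimension is $d_0$. The total error is then $O_P(1)$ by (B.5). The loss over the original components is $O_P(d^{-1/2})$, which tends to zero. $\square$

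### B.10 Proof of Theorem 4

We build designs under which a frailty imitates independent normal noise to high order. The argument is related to the moment matching of Verzelen and Gassiat (2018) and Kong and Valiant (2018).

By increasing $n$ we may assume $d\asymp n^\vartheta$ with $(6s+1)/(6s+3)<\vartheta<1$. Then $\tau^6/n$ grows like a positive power of $n$. Choose $\delta>0$ so small that $m=\lceil n^{1+\delta}/d\rceil\le n^{1/2}$ and $(dm^{-2s})^3/n\to\infty$. Fix an integer $k>1/\delta$, and put $a^2=cdm^{-2s}$.

*The design.* Let $U_0,\dots,U_k$ be independent random functions on $J_2$ of resolution $m$, with coefficient vectors $\theta^{(0)},\dots,\theta^{(k)}$. Put
$$b_l=\frac{l}{\log^2n},\qquad w(z)=\exp\Big\{-\frac12\sum_{l=0}^kb_lU_l(z)^2\Big\},\qquad\bar w=\int w.$$
Now reweight the normal prior of the coefficients by a factor proportional to $\bar w^{\,n}$. Given the coefficients, draw the covariates independently from $w/\bar w$.

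The joint density of coefficients and covariates is proportional to the standard normal density times $\prod_iw(Z_i)$. Given the covariates, the $\theta^{(l)}$ are therefore independent with laws $N(0,(I+b_lX^\top X)^{-1})$. Hence $X\theta^{(l)}$ has covariance $K(I+b_lK)^{-1}$. Since the covariances of the $\theta^{(l)}$ are at most $I$, (A.4) still holds for all $l$ with probability tending to one.

Fix coefficients satisfying (A.4). Under the uniform law, each $U_l$ is a sum of independent centred terms bounded by $C\sqrt{m/d}$, with total variance at most $2$. By Bernstein's inequality, $\max_l|U_l|\le C\sqrt{\log n}$ outside a set of volume $n^{-2}$. Outside that set $w\ge1-C/\log n$, and so $\bar w\to1$.

This has two consequences. First, we may replace $w$ by $\max(w,1/2)$ and renormalise, at a total variation cost of $O(1/n)$ for the sample. The resulting density lies in $[1/2,2]$, so it suffices to argue with $w$.

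Second, with probability tending to one the covariates can be obtained by rejection sampling from $2n$ uniform points. Then $K$ is a principal submatrix of the corresponding matrix for those points. Proposition 8 gives
$$
\|K-I\|_{\rm op}=O_P(n^{-\delta/2}).\tag{B.13}
$$

*The hypotheses.* Partial fractions give
$$1-\frac{(1-x)^k}{\prod_{l=1}^k(1+b_lx)}=\sum_{l=1}^k\frac{\beta_lx}{1+b_lx},\qquad\beta_l=\frac{b_l(1+1/b_l)^k}{\prod_{1\le i\le k,\,i\ne l}(1-i/l)}.$$
In particular $|\beta_l|\le C\log^{2k}n$. Let $\beta_l^\pm$ be the positive and negative parts of $\beta_l$, and let $\gamma=3\kappa_2$. With $\eta^*$ as in Section B.8, consider
$$H_0:\ -\log T=\eta^*+aU_0+\sum_{l=1}^k\sqrt{\gamma\beta_l^+}\,U_l+G,$$
$$H_1:\ -\log T=\eta^*+aU_0+\sum_{l=1}^k\sqrt{\gamma\beta_l^-}\,U_l+2G.$$
Both are Weibull models. Since $\gamma|\beta_l|=o(a^2)$, their components lie in $\mathcal F$ on the event (A.4), if the constant in $a^2$ is small.

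The covariates have the same law under both hypotheses. Given the covariates, the normal parts have covariance matrices $\Sigma_0$ and $\Sigma_1$ with
$$\Sigma_1\succeq a^2K,\qquad\Sigma_0-\Sigma_1-\gamma I=-\gamma(I-K)^k\prod_{l=1}^k(I+b_lK)^{-1}.$$
By (B.13), $K\succeq I/2$ with probability tending to one, and the last matrix has Frobenius norm $O_P(n^{(1-k\delta)/2})=o_P(1)$. Also $\sqrt n/a^3\to0$.

Proposition 9 with $\epsilon=1$ shows that the total variation distance between the two mixtures tends to zero. The components on $J_1$ equal $u$ under $H_0$ and $u/2$ under $H_1$. The testing argument of Section B.8 completes the proof. $\square$
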